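# Local convergence of SQP methods for smooth reformulations of Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Mathematical Program with Equilibrium Constraints (MPEC) is written with the constraint $x^Ty\le0$, the subproblems of Sequential Quadratic Programming (SQP) can be inconsistent arbitrarily near a solution. We ask how much of this can be cured by changing only the model. We consider all twice continuously differentiable formulations of complementarity that are independent of the problem data, preserve stationarity, and admit a locally Lipschitz choice of their auxiliary variables.

If the bounds $x,y\ge0$ are retained, consistency requires an auxiliary variable. One suffices: impose $\exp(-t)\,x^Ty\le0$ and add $t^2/2$ to the objective. Assume Lipschitz second derivatives, MPEC-LICQ, second order sufficiency and a positive multiplier in each bi-active pair. Then ordinary SQP, taking subproblem solutions near zero, is well defined and converges quadratically from every nearby primal-dual point with $x,y\ge0$. A uniform quadratic estimate holds at all steps but at most one, and no formulation in the class can dispense with the exception.

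**Keywords:** SQP, MPEC, complementarity constraints, reformulation, inconsistent linearizations.

**AMS-MSC2020:** 90C30, 90C33, 90C55, 65K05.

## 1 Introduction

The subject of this paper is the MPEC

$$\begin{array}{ll}\text{minimize}&f(z)\\ \text{subject to}&c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\\&0\le x\perp y\ge0,\end{array}\tag{1.1}$$

in the variables $z=(u,x,y)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$, with $p\ge1$. It is commonly passed to a nonlinear programming (NLP) solver as

$$\begin{array}{ll}\text{minimize}&f(z)\\ \text{subject to}&c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\\&x\ge0,\quad y\ge0,\quad x^Ty\le0.\end{array}\tag{1.2}$$

Fletcher, Leyffer, Ralph and Scholtes [3] analyse SQP for (1.2) near a strongly stationary point. They assume that either some iterate is exactly complementary or all the quadratic programs (QPs) are consistent. They also require the QP solver to choose a linearly independent basis. Closeness to the solution does not ensure consistency, as their own example shows. The limitations of this theory are discussed in [6, 10], and consistency of MPEC subproblems is studied in [4].

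Most later work changes the algorithm. Anitescu [1] uses an elastic mode with a sufficiently large penalty parameter. Izmailov and Solodov [6] identify the active set explicitly. Nurkanović [10] keeps the complementarity constraints in the subproblems, and needs no strict complementarity. Other work gives up smoothness. Leyffer [9], whose question is closest to ours, applies SQP to formulations that are not differentiable at the origin, including variants of the min-function. Izmailov, Pogosyan and Solodov [5] apply a semismooth Newton method to a once differentiable version of Stein's lifting [14].

We ask whether the difficulty belongs to the product $x^Ty$ or to smoothness itself. *What is the best local behaviour that a smooth formulation can obtain from unmodified SQP, and how many variables does it take?* The answer involves the NLP

$$\begin{array}{ll}\underset{z,\;t}{\text{minimize}}&f(z)+\tfrac12t^2\\ \text{subject to}&c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\\&x\ge0,\quad y\ge0,\quad \exp(-t)\,x^Ty\le0,\end{array}\tag{1.3}$$

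in which $t$ is a scalar, whatever the value of $p$.

A solution is called *regular* if the data have Lipschitz second derivatives, MPEC-LICQ and second order sufficiency hold, and every bi-active pair has a positive multiplier (Section 3). A *smooth formulation* is a $C^2$ description of complementarity that is independent of $f$ and $c$, preserves stationarity, and admits a locally Lipschitz choice of its auxiliary variables (Definition 4.1). We prove three results.

1. Every smooth formulation that retains the bounds and has no auxiliary variable produces inconsistent QPs arbitrarily near a regular solution of some MPEC (Theorem 4.1).
2. For (1.3), SQP converges quadratically from every point that satisfies the bounds and is near a regular solution and its multipliers. As usual, QP solutions near zero are taken, and we prove that they exist. At most one step is exempt from a uniform quadratic estimate, and that step increases the error by at most a constant factor (Theorem 5.1).
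3. No smooth formulation, with any number of auxiliary variables, gives a uniform superlinear estimate for every step near every regular solution (Theorem 4.2).

The second result needs no assumption on consistency, exact complementarity, the choice of basis, or strict complementarity for $c$. To our knowledge it is the first such theorem for ordinary SQP on a smooth, parameter-free equivalent of (1.1). We know of no earlier results of the first or third kind.

Linearizing (1.3) relaxes a constraint in proportion to its violation. Powell [11] introduced this relaxation as a modification of the QP, and Schittkowski [13] penalized it quadratically. In (1.3) it arises from the model. Jiang and Ralph [8] also add a single variable to an MPEC, in their case a smoothing parameter.

Section 2 gives two examples. The second shows that consistency of all QPs does not ensure convergence to the nearby solution of (1.2). Section 3 collects optimality conditions. Section 4 proves the impossibility results and Section 5 the convergence theorem. Section 6 examines their scope.

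Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\alpha_-=\max\{0,-\alpha\}$. We write $a_i=\nabla c_i(z)$, $A=[a_i]$ and $h=x^Ty$. The superscripts $*$ and $+$ denote values at the solution and at the next iterate. The subscripts $u,x,y$ select blocks of a vector.

## 2 Two motivating examples

For $p=1$, the linearization of $xy\le0$ is

$$yx^++x(y^+-y)\le0.\tag{2.1}$$

If $x,y>0$, then (2.1) and $x^+\ge0$ imply $y^+\le y$, however small $x$ is. This restriction has no counterpart in the MPEC, and it causes two kinds of failure.

### 2.1 Inconsistency with linear constraints

Minimize $x$ subject to $x+y=1$ and $0\le x\perp y\ge0$. The point $(\delta,1-\delta)$, with $0<\delta<\frac12$, satisfies all the linear constraints. At this point (2.1) becomes $(1-2\delta)x^++\delta^2\le0$, so the QP is inconsistent. A nonlinear example is given in [3, Section 2.2].

### 2.2 Consistent QPs that lead away from the solution

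Let $F$ be smooth, with $F'=0$ and $F''>0$ both at $0$ and at some $b>0$. Consider

$$\begin{array}{ll}\text{minimize}&F(u)+x+(y-u^2-1)\\ \text{subject to}&y-u^2-1=0,\quad0\le x\perp y\ge0.\end{array}$$

The solution $z^*=(0,0,1)$ satisfies all the regularity assumptions of [3]. The equation has multiplier $\lambda^*=1$, and $xy\le0$ has basic multiplier $\xi^*=0$. On its feasible set, the QP for (1.2) has, up to a constant, the objective

$$F'(u)d_u+\tfrac12\big(F''(u)+2(\lambda-1)\big)d_u^2+d_x+\xi d_xd_y .$$

Start at $z=(-\delta,\ \delta,\ 1-\delta^2-2b\delta)$ with the exact multipliers and small $\delta>0$. The linearized equation gives $y^+-y=2\delta(b-u^+)$, so (2.1) reads

$$u^+\ge b+\frac{y\,x^+}{2\delta^2}.$$

The objective is convex, and increases with $u^+$ and $x^+$ on this set. The only solution is therefore $z^+=(b,0,y)$. Its three active normals are independent, and $\lambda^+=1+\xi^+\delta\ge1$.

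The second QP forces $d_x=0$, and its only solution has $d_u=0$. It leads to $(b,0,1+b^2)$, where SQP stops.

Every QP is consistent, yet SQP moves from arbitrarily near $z^*$ to another minimizer, whose value $F(b)$ may be arbitrarily worse. Thus estimate (5.11) of [3] needs a further hypothesis. So does the theorem closing Section 5.2 there, understood as convergence to the nearby solution. A satisfactory formulation must control the length of the step as well as its existence.

## 3 Optimality conditions and assumptions

We use the stationarity concepts of Scheel and Scholtes [12]. Let $z^*$ be feasible in (1.1). Exchanging $x_j$ and $y_j$ where necessary, assume that $x^*=0$. Put

$$\mathcal N=\{j:y_j^*>0\},\qquad\mathcal D=\{j:y_j^*=0\}.$$

The pairs in $\mathcal D$ are *bi-active*. The point $z^*$ is *strongly stationary* if there are multipliers such that

$$\begin{gathered}\nabla f^*-A^*\lambda^*=\hat\nu^*=(0,\hat\nu_x^*,\hat\nu_y^*),\qquad0\le\lambda_{\mathcal I}^*\perp c_{\mathcal I}^*,\\ \hat\nu^*_{y\mathcal N}=0,\qquad\hat\nu^*_{x\mathcal D}\ge0,\qquad\hat\nu^*_{y\mathcal D}\ge0.\end{gathered}\tag{3.1}$$

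Let $\mathcal I_+$ and $\mathcal I_0$ index the active inequalities with positive and zero multipliers, and let $\mathcal D_+=\{j\in\mathcal D:\hat\nu^*_{yj}>0\}$. Write $W=\nabla^2f(z)-\sum_i\lambda_i\nabla^2c_i(z)$.

**Assumptions 3.1** *We call $z^*$ a* regular solution *if the following hold.*

**[A1]** *$f$ and $c$ have Lipschitz second derivatives near $z^*$.*

**[A2]** *(MPEC-LICQ) The gradients of the active $c_i$, of all $x_j$, and of the $y_j$ with $j\in\mathcal D$ are linearly independent.*

**[A3]** *$z^*$ is strongly stationary, and each bi-active pair has at least one positive multiplier. After further exchanges, $\hat\nu^*_{x\mathcal D}>0$.*

**[A4]** *(Second order sufficiency) $e^TW^*e>0$ for every $e\ne0$ with $V(e)=0$, where*

$$V(e)=\sum_{i\in\mathcal E\cup\mathcal I_+}|a_i^{*T}e|+\sum_{i\in\mathcal I_0}(a_i^{*T}e)_-+\|e_x\|+\sum_{j\in\mathcal D_+}|e_{yj}|+\sum_{j\in\mathcal D\setminus\mathcal D_+}(e_{yj})_- .$$

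The set $\{V=0\}$ is the critical cone of the relaxed NLP. These conditions are implied by the first four assumptions of [3]. By [A4] there are $\gamma,\kappa>0$ such that

$$e^TW^*e+\kappa V(e)^2\ge\gamma\|e\|^2\qquad\text{for all }e.\tag{3.2}$$

Otherwise there would be unit vectors with $e_k^TW^*e_k+kV(e_k)^2<1/k$, and a limit point would violate [A4].

The *basic multiplier* of [3] is

$$\xi^*=\max\big(\{0\}\cup\{-\hat\nu^*_{xj}/y_j^*:j\in\mathcal N\}\big).\tag{3.3}$$

**Proposition 3.1** *The local minimizers of (1.3) are the points $(z^*,0)$ for which $z^*$ is a local minimizer of (1.1). If $z^*$ is strongly stationary, then $(z^*,0)$ is a KKT point of (1.3).*

**Proof.** The feasible set of (1.3) is the product of that of (1.1) with $\mathbb R$, which gives the first statement. For the second, take $\lambda^*$, $\xi^*$ and the nonnegative bound multipliers $\hat\nu_x^*+\xi^*y^*$ and $\hat\nu_y^*$. □

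## 4 Limits of smooth formulations

This section shows that certain defects of (1.2) survive smooth rewriting. The arguments concern only the linearized constraints, so they apply with any Hessian approximation and any QP solver.

### 4.1 The class of formulations

Let $\mathcal C=\{(x,y)\in\mathbb R^{2p}:0\le x\perp y\ge0\}$ and $w=(x,y,v)\in\mathbb R^{2p+m}$. Given $\phi=(\phi_1,\dots,\phi_q)$ and $\psi$, associate with every MPEC (1.1) the NLP

$$\text{minimize }f(z)+\psi(w)\quad\text{subject to}\quad c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\quad\phi(w)\le0.\tag{4.1}$$

An equation in $w$ is represented by two inequalities.

**Definition 4.1** *The $C^2$ functions $\phi,\psi$ are a* smooth formulation *with $m\ge0$ auxiliary variables if there is a locally Lipschitz map $\tau:\mathcal C\to\mathbb R^m$ such that:*

**[F1]** *$\phi(w)\le0$ implies $(x,y)\in\mathcal C$ and $\psi(w)\ge0$.*

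**[F2]** *$\phi\le0$ and $\psi=0$ at $(x,y,\tau(x,y))$, for every $(x,y)\in\mathcal C$.*

**[F3]** *For every MPEC with $p$ pairs and every regular solution $z^*$, the point $(z^*,\tau(x^*,y^*))$ is a KKT point of (4.1).*

Condition [F3] asks that regular solutions be fixed points of SQP. Problems (1.2) and (1.3) arise from smooth formulations, as does the componentwise version of (1.2).

Let $P$ be the polyhedron defined by those $\phi_i$ that are affine. The formulation *retains the bounds* if $x,y\ge0$ on $P$. All starting points constructed below lie in $P$. An SQP step from $w$ ends in

$$\mathcal F(w)=\{w^+:\phi(w)+\nabla\phi(w)^T(w^+-w)\le0\}\subset P.$$

We follow the feasible path $w_a=(0,\,a\mathbf 1,\,\tau(0,a\mathbf 1))$, $0\le a\le1$, into the corner. A *combination* is a function $\Phi=\mu^T\phi$ with $\mu\ge0$. For a given combination, put

$$\Lambda_a(w)=\nabla\Phi(w_a)^T(w-w_a).$$

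Also let $\chi(w)=\mathbf 1^Tx$. The first lemma says that the constraints imply $\chi\le0$ to first order along the path, but not at its end.

**Lemma 4.1** *(a) For $a>0$, the vector $\nabla\chi$ lies in the cone generated by the gradients of the $\phi_i$ active at $w_a$.*

*(b) No combination has both $\Phi(w_0)=0$ and $\Lambda_0\ge\chi$ on $P$.*

**Proof.** (a) For every $K>0$, the point $(0,a\mathbf 1)$ is a regular solution of the problem of minimizing $-K\mathbf 1^Tx+\frac12\|y-a\mathbf 1\|^2$ over $\mathcal C$. By [F3], the cone contains $\nabla\chi-\nabla\psi(w_a)/K$. It is finitely generated, hence closed. Let $K\to\infty$.

(b) For small $b>0$, the feasible point $w=(b\mathbf 1,0,\tau(b\mathbf 1,0))$ satisfies $\|w-w_0\|=O(b)$. Such a combination would give $0\ge\Phi(w)\ge pb+O(b^2)$, which is false. □

### 4.2 Obstructing combinations

**Definition 4.2** *A combination is* degenerate *at $a$ if $\Phi(w_a)=0$ and $\Lambda_a\ge0$ on $P$. It* obstructs *at $a$ if, in addition, $\Phi<\Lambda_a$ at points of $P$ arbitrarily near $w_a$.*

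For example, $\Phi=xy$ in (1.2) has $\Lambda_a=ax$ and $\Phi-\Lambda_a=x(y-a)$, so it obstructs at every $a>0$. The next lemma shows that an obstruction cuts the solution off from the linearized feasible set.

**Lemma 4.2** *Let $\Phi$ obstruct at $a$, and let $0<\vartheta<\frac12$. There are a constant $M>0$ and points $w\in P\setminus\{w_a\}$ arbitrarily near $w_a$ such that*

$$(w-w_a)^T(w^+-w_a)\ge\vartheta\|w-w_a\|^2+\Lambda_a(w^+)/M\qquad\text{for all }w^+\in\mathcal F(w).\tag{4.2}$$

**Proof.** Translate so that $w_a=0$, and put $g=\Phi-\Lambda_a$. For some $M$ we have $\|\nabla g(w)\|\le M\|w\|$ and $|g(w)|\le M\|w\|^2$ near $0$.

Let $\beta=1/(1-\vartheta)\in(1,2)$. The function $g(w)/\|w\|^\beta$, given the value $0$ at the origin, is continuous. Its minimum over $P\cap\{\|w\|\le\delta\}$ is negative for every $\delta>0$. Take $\delta$ small and let $w\ne0$ be a minimizer.

The interior of the ball meets $P$, so the first order conditions hold with a nonnegative multiplier for the ball. After multiplication by $\|w\|^\beta$, they read

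$$(\nabla g(w)+\sigma w)^T(w'-w)\ge0\quad\text{for all }w'\in P,\qquad\text{with }\ \sigma\ge\frac{\beta|g(w)|}{\|w\|^2}>0 .$$

The choice $w'=0$ gives $\sigma\le M$. For $w^+\in\mathcal F(w)$, the choice $w'=w^+$ gives

$$\begin{aligned}0&\ge\Phi(w)+\nabla\Phi(w)^T(w^+-w)\\&=\Lambda_a(w^+)+g(w)+\nabla g(w)^T(w^+-w)\\&\ge\Lambda_a(w^+)-\sigma\|w\|^2/\beta-\sigma w^T(w^+-w).\end{aligned}$$

Divide by $\sigma$, and use $\Lambda_a(w^+)\ge0$ and $1-1/\beta=\vartheta$. □

In the absence of an obstruction, degeneracy spreads along the path.

**Lemma 4.3** *Let $\Phi$ be degenerate at $a$ without obstructing there. Then, for all $b\in[0,1]$ near $a$, it is degenerate at $b$ and $\Lambda_b\ge\Lambda_a$ on $P$.*

**Proof.** We have $\Phi\ge\Lambda_a\ge0$ on a neighbourhood of $w_a$ in $P$. For $b$ near $a$, feasibility gives $\Phi(w_b)\le0$, and so $\Phi(w_b)=\Lambda_a(w_b)=0$. Thus $w_b$ is a local minimizer of $\Phi-\Lambda_a$ on $P$. Its first order condition is $\Lambda_b(w)-\Lambda_a(w)\ge0$ for all $w\in P$. □

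### 4.3 Inconsistent QPs and slow steps

**Theorem 4.1** *Consider a smooth formulation with $m=0$ that retains the bounds. There is an $a\in(0,1]$ such that, for the MPEC*

$$\text{minimize }\mathbf 1^Tx+\mathbf 1^Ty\quad\text{subject to}\quad y_j^2=a^2\ \ (j=1,\dots,p),\quad0\le x\perp y\ge0,$$

*the linearization of (4.1) is inconsistent at points with $x,y\ge0$ arbitrarily near the regular solution $(0,a\mathbf 1)$.*

**Proof.** Lemma 4.1(a) gives a combination with $\Phi(w_1)=0$ and $\Lambda_1=\chi$. Let $a$ be the least element of the nonempty closed set

$$\{b\in[0,1]:\ \Phi(w_b)=0,\ \ \Lambda_b\ge\chi\text{ on }P\}.$$

Lemma 4.1(b) gives $a>0$. Since $\chi\ge0$ on $P$, the combination is degenerate at $a$. By Lemma 4.3 and the minimality of $a$, it obstructs there.

Take $w$ from Lemma 4.2 with $\vartheta=\frac13$ and $\|x\|\le1/M$. Every $w^+\in\mathcal F(w)$ has $x^Tx^+\le\chi(w^+)/M\le\Lambda_a(w^+)/M$. Hence (4.2) implies

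$$(y-a\mathbf 1)^T(y^+-a\mathbf 1)\ge\tfrac13\|w-w_a\|^2 .$$

The linearized equations require $y_j^+-a=(y_j-a)^2/(2y_j)$. This makes the left side $O(\|w-w_a\|^3)$, which is impossible for $w\neq w_a$ close enough to $w_a$. □

The next proof selects independent gradients and normalizes their multipliers, a device familiar from constant rank constraint qualifications [7].

**Theorem 4.2** *For every smooth formulation there is an $a\in[0,1]$ with the following property. For each $\vartheta\in(0,\frac12)$, there are points $w\in P\setminus\{w_a\}$ arbitrarily near $w_a$ such that*

$$\|w^+-w_a\|\ge\vartheta\|w-w_a\|\qquad\text{for all }w^+\in\mathcal F(w).$$

*In particular, SQP satisfies no uniform one-step superlinear estimate in $w$ at the regular solution $(0,a\mathbf 1)$ of the problem of minimizing $\mathbf 1^Tx+\frac12\|y-a\mathbf 1\|^2$ over $\mathcal C$.*

**Proof.** By Lemma 4.2 it suffices to find an obstruction. Suppose that no combination obstructs anywhere in $[0,1]$.

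Let $\Pi$ be the orthogonal projector onto the span of $P-P$. By Lemma 4.1(a) and Carathéodory's theorem, there are $a_k\in(0,1]$ tending to zero, a fixed index set $J$, and $\mu^{(k)}\ge0$ such that

$$\Pi\nabla\chi=\sum_{i\in J}\mu_i^{(k)}\,\Pi\nabla\phi_i(w_{a_k}).$$

Here the constraints in $J$ are active at $w_{a_k}$, and their projected gradients are linearly independent. By continuity these constraints are also active at $w_0$.

A finite limit point of $\mu^{(k)}$ would contradict Lemma 4.1(b), so $\|\mu^{(k)}\|\to\infty$. A limit point of $\mu^{(k)}/\|\mu^{(k)}\|$ defines a combination $\Phi$ whose coefficient vector is nonzero and supported in $J$. It satisfies $\Phi(w_0)=0$ and $\Lambda_0=0$ on $P$.

The set on which $\Phi$ is degenerate is closed and contains $0$. By Lemma 4.3 it is open in $[0,1]$, so it is the whole interval. For the same reasons, the set $\{b:\Lambda_b\ge\Lambda_{a_1}\text{ on }P\}$, which contains $a_1$, is the whole interval. Therefore

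$$0\le\Lambda_{a_1}\le\Lambda_0=0\qquad\text{on }P .$$

This means that $\Pi\nabla\Phi(w_{a_1})=0$, contradicting linear independence. □

## 5 Local convergence with one auxiliary variable

This section shows that (1.3) attains what Section 4 leaves possible. Consider an iterate $(z,t,\lambda,\xi)$ with $x,y\ge0$, where $\xi\ge0$ is the multiplier of the last constraint. Put $\eta=\xi\exp(-t)$. With $z^+=z+d$ and $t^+=t+s$, the exact-Hessian SQP subproblem for (1.3) is

$$(QP)\quad\left\{\begin{array}{ll}\underset{d,\;s}{\text{minimize}}&Q(d,s)=\nabla f^Td+\tfrac12d^TWd+ts+\tfrac12s^2+\eta T\\ \text{subject to}&c_{\mathcal E}+A_{\mathcal E}^Td=0,\quad c_{\mathcal I}+A_{\mathcal I}^Td\ge0,\\&x^+\ge0,\quad y^+\ge0,\quad\exp(-t)\,\ell\le0,\end{array}\right.$$

where

$$\ell=y^Tx^++x^Ty^+-(1+s)h,\tag{5.1}$$

$$T=d_x^Td_y-s(y^Td_x+x^Td_y)+\tfrac12hs^2=h^+-(1+s)\ell-\tfrac12hs^2.\tag{5.2}$$

The QP may be nonconvex. As in the classical theory [2], we use solutions near zero. A *$\Delta$-step* is any KKT point of $(QP)$ with $\|(d,s)\|\le\Delta$, together with any associated multipliers $\lambda^+,\xi^+$.

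Fix a regular solution $z^*$ and a number $R>0$. Define the errors

$$r=\|z-z^*\|+|t|,\qquad\varepsilon=r+\|\lambda-\lambda^*\|,\qquad E=\begin{cases}\varepsilon+|\xi-\xi^*|&\text{if }h>0,\\ \varepsilon&\text{if }h=0.\end{cases}$$

The iterate is *admissible* if $\varepsilon\le\Delta$, and either $h=0$ or $\eta\le R$.

In the lemmas, $\Delta\le\frac12$ is sufficiently small and the iterate is admissible. Constants in $O(\cdot)$ depend only on the problem and on $R$, and not on $\Delta$. We use repeatedly that

$$\|x\|\le r,\qquad h=O(r),\qquad\eta h=O(r),\qquad\|x_{\mathcal N}\|=O(h).\tag{5.3}$$

### 5.1 Consistency and existence of steps

If $h>0$, then $\ell\le0$ can always be met by increasing $s$. If $c$ is affine and $z$ satisfies the linear constraints, then $(d,s)=(0,1)$ is feasible, however far $z$ is from a solution. Near $z^*$ there is also a short step.

**Lemma 5.1** *There is an $\epsilon_\Delta\in(0,\Delta]$ such that, if $\varepsilon\le\epsilon_\Delta$, then $(QP)$ has a local minimizer with $\|(d,s)\|<\Delta$. In particular, a $\Delta$-step exists.*

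**Proof.** By [A2] there is a $\bar d=O(r)$ that satisfies the linearizations of the constraints $c_i$ active at $z^*$ as equations, and gives $x^+=0$ and $y^+_{\mathcal D}=0$. The other linearized $c_i$ and the other bounds hold strictly. For this step, (5.3) gives

$$x^Ty^+=x_{\mathcal N}^Ty_{\mathcal N}+x_{\mathcal N}^T\bar d_{y\mathcal N}\le(1+O(r))h .$$

Hence $(\bar d,\bar s)$ is feasible for some $\bar s=O(r)$. At this point $T=O(h)$, so $Q(\bar d,\bar s)=O(r)$.

For small $\varepsilon$ we may thus minimize $Q$ over the feasible points in the closed ball of radius $\Delta$. Suppose that minimizers lie on its boundary for a sequence of iterates with $\varepsilon\to0$. By (5.2), $\eta T\ge-\frac12\eta h$ at these minimizers. A limit point $(e,s)$ therefore has norm $\Delta$ and satisfies

$$\nabla f^{*T}e+\tfrac12e^TW^*e+\tfrac12s^2\le0.\tag{5.4}$$

The step $e$ satisfies the bounds and the linearization of $c$ at $z^*$, and (5.1) gives $e_{x\mathcal N}=0$. By (3.1) and [A3], $\nabla f^{*T}e\ge c_0V(e)$ for a fixed $c_0>0$. Since $V(e)=O(\Delta)$, this is at least $\frac12\kappa V(e)^2$. By (3.2), the left side of (5.4) is at least $\frac12\gamma\|e\|^2+\frac12s^2>0$, a contradiction.

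The minimizers are therefore interior for small $\varepsilon$. They have multipliers because the constraints are linear. □

### 5.2 An error estimate

Consider any $\Delta$-step, and put

$$e=z^+-z^*,\qquad\hat\nu^+=\nabla f+Wd-A\lambda^+,\qquad\rho=\varepsilon(r+\varepsilon^+),$$

$$\tilde\eta=\xi^+\exp(-t),\qquad\theta=\tilde\eta-(1+s)\eta .$$

Note that $r^+=O(\Delta)$ and $\|d\|+|s|\le r+\varepsilon^+$. The KKT conditions of $(QP)$ include $\hat\nu_u^+=0$ and

$$0\le x^+\ \perp\ \hat\nu_x^++\eta y^++\theta y\ge0,\tag{5.5}$$

$$0\le y^+\ \perp\ \hat\nu_y^++\eta x^++\theta x\ge0,\tag{5.6}$$

$$t^+=\theta h+\eta(sh+\ell),\qquad\tilde\eta\ge0,\qquad\tilde\eta\,\ell=0.\tag{5.7}$$

Since $y^+_{\mathcal N}>0$ and $y^*_{\mathcal D}=0$, condition (5.6) implies

$$\hat\nu^+_{y\mathcal N}=-\eta x^+_{\mathcal N}-\theta x_{\mathcal N},\qquad e_y^T\hat\nu_y^+=-(\eta x^++\theta x)^Te_y.\tag{5.8}$$

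**Lemma 5.2** *(a) Every $\Delta$-step satisfies*

$$\varepsilon^++\|\hat\nu^+-\hat\nu^*\|=O\big(r^++\|\hat\nu^+_{y\mathcal N}\|+\varepsilon r\big).$$

*(b) Let $b\ge\varepsilon r$ and $B=b+\rho$. Then $\varepsilon^+=O(b)$, provided that*

$$x^+=O(B),\qquad\hat\nu^+_{y\mathcal N}=O(|t^+|+B),\qquad e_y^T\hat\nu_y^++(t^+)^2\le O\big(B(\varepsilon^++B)\big).$$

**Proof.** Let $\tilde c=c+A^Td$. Taylor expansion gives

$$\tilde c=c^*+A^{*T}e+O(\rho),\qquad\hat\nu^+-\hat\nu^*=W^*e-A^*(\lambda^+-\lambda^*)+O(\rho).\tag{5.9}$$

Constraints inactive at $z^*$ have $\tilde c_i>0$, and hence $\lambda_i^+=0$.

(a) By [A2], the active columns of $A^*$ remain independent when restricted to the rows of $u$ and $y_{\mathcal N}$. These rows of the second equation in (5.9) give

$$\lambda^+-\lambda^*=O(\|e\|+\|\hat\nu^+_{y\mathcal N}\|+\rho).$$

The same bound follows for $\hat\nu^+-\hat\nu^*$. Use $\rho\le\varepsilon r+\Delta\varepsilon^+$, and absorb the last term into the left side.

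(b) Put $\Gamma=\lambda^{*T}\tilde c+\hat\nu_y^{*T}y^+$. This is a sum of nonnegative terms, and $\Gamma=O(\Delta)$. Feasibility and (5.9) give $V(e)=O(\Gamma+B)$. For small $\Delta$ it follows that

$$\kappa V(e)^2\le\Gamma+O(B^2).$$

Complementary slackness gives $(\lambda^+-\lambda^*)^T(\tilde c-c^*)=-\lambda^{*T}\tilde c$. Multiplying the second equation in (5.9) by $e$, and using the first, we obtain

$$e^TW^*e=(\hat\nu_x^+-\hat\nu_x^*)^Tx^++e_y^T\hat\nu_y^+-\Gamma+O(\rho\varepsilon^+).$$

The first term on the right is $O((\varepsilon^++\rho)B)$. Adding the last two displays and applying (3.2) gives

$$\gamma\|e\|^2+(t^+)^2\le O\big(B(\varepsilon^++B)\big).$$

Part (a) gives $\varepsilon^+=O(r^++B)$. Thus $(\varepsilon^+)^2=O(B(\varepsilon^++B))$, and so $\varepsilon^+=O(B)$. Finally, $B\le2b+\Delta\varepsilon^+$, and the last term is absorbed. □

### 5.3 Steps from complementary points

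Exact complementarity is preserved, as in [3, Section 5.1]. The following proof needs neither a bound on $\xi$ nor a choice of basis.

**Lemma 5.3** *If $h=0$, then every $\Delta$-step has $x^+=0$ and $E^+=O(rE)$.*

**Proof.** Here $x_{\mathcal N}=0$. By (5.1), $y^Tx^+=x^Ty^+=\ell=0$. Hence $x^+_{\mathcal N}=0$, and (5.7) and (5.8) give $t^+=0$ and $\hat\nu^+_{y\mathcal N}=0$. By Lemma 5.2(a), $\hat\nu^+=\hat\nu^*+O(\Delta)$, so $\hat\nu^+_{x\mathcal D}>0$.

Let $j\in\mathcal D$. If $y_j>0$, then $x_j^+=0$ because $y^Tx^+=0$. If $y_j=0$, then $x_j^+=0$ by (5.5). Thus $x^+=0$, and (5.8) gives

$$e_y^T\hat\nu_y^+=-\theta(x^Ty^+-x^Ty^*)=0.$$

Apply Lemma 5.2(b) with $b=\varepsilon r$. □

### 5.4 Steps from non-complementary points

When $h>0$, the new multiplier $\xi^+$ can be very large. However, (5.7) ties the product $\theta h$ to $t^+$. This relation has no analogue for (1.2), and it prevents the behaviour of Section 2.2.

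**Lemma 5.4** *If $h>0$, then every $\Delta$-step satisfies*

$$x^+_{\mathcal D}=0,\qquad x^+=O(\rho),\qquad\varepsilon^+=O\big((|\theta|+\varepsilon)r\big).$$

**Proof.** We have $-(1+s)h\le\ell\le0$ and $\theta\ge-2R$. By (5.7), $\theta h=O(\Delta)$. Then (5.3) and (5.8) give $\hat\nu^+_{y\mathcal N}=O(\Delta)$, and Lemma 5.2(a) gives $\hat\nu^+=\hat\nu^*+O(\Delta)$. For $j\in\mathcal D$, the multiplier in (5.5) is at least $\hat\nu^+_{xj}-2Ry_j>0$. Hence $x^+_{\mathcal D}=0$.

Next, $\ell\le0$ implies

$$y_{\mathcal N}^Tx^+_{\mathcal N}\le x_{\mathcal D}^Ty_{\mathcal D}+sh-x_{\mathcal N}^Td_{y\mathcal N}=O(\rho),$$

so $x^+=O(\rho)$. Now (5.8) becomes

$$\hat\nu^+_{y\mathcal N}=O(|\theta|h+\rho),\qquad e_y^T\hat\nu_y^+=-\theta x^Te_y+O(\rho\varepsilon^+).\tag{5.10}$$

If $\ell\ne0$, then $\tilde\eta=0$, and so $\eta|\ell|\le(1+s)\eta h=|\theta|h$. In every case, therefore, (5.7) gives $t^+=O(|\theta|h+\rho)$. Apply Lemma 5.2(b) with $b=(|\theta|+\varepsilon)r$. □

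In particular, $h^+=0$ if and only if $x^+=0$. We treat the two outcomes separately.

**Lemma 5.5** *If $h>0$ and $h^+>0$, then $E^+=O(rE)$.*

**Proof.** Put $b=(|\theta|+\varepsilon)r$ and $\zeta=\eta+\theta=\tilde\eta-\eta s$. By Lemma 5.4 and (5.9), the quantities $\varepsilon^+$, $\rho$ and $\hat\nu^+-\hat\nu^*$ are all $O(b)$. For $j\in\mathcal N$, the multiplier in (5.5) is therefore

$$\hat\nu^*_{xj}+\zeta y_j^*+O(b).$$

All of these are nonnegative, and one vanishes because $x^+_{\mathcal N}\ne0$. Hence

$$\zeta=\bar\xi+O(b),\qquad\text{where }\ \bar\xi=\max_{j\in\mathcal N}\,(-\hat\nu^*_{xj}/y_j^*).$$

Substitute $\theta=\bar\xi-\eta+O(b)$ into the definition of $b$, and absorb the term $O(rb)$. This gives

$$b=O\big((|\eta-\bar\xi|+\varepsilon)r\big)=O(r).$$

Since $\zeta\ge-R\Delta$, the case $\bar\xi<0$ cannot occur for small $\Delta$. Thus $\bar\xi=\xi^*$. As $\eta=\xi+O(r)$, we obtain $b=O(rE)$.

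It remains to estimate the new multiplier. Since $s=O(r)$,

$$\xi^+\exp(-t^+)=(\zeta+\eta s)\exp(-s)=\zeta-\theta s+O(s^2)=\xi^*+O(b).$$

Together with $t^+=O(b)$, this gives $\xi^+=\xi^*+O(b)$. □

**Lemma 5.6** *If $h>0$ and $h^+=0$, then $E^+=O(r)$.*

**Proof.** If $\theta\le0$, then $|\theta|\le2R$ and Lemma 5.4 gives the result.

Let $\theta>0$. Then $\tilde\eta>0$, so $\ell=0$ and $\theta h=t^++O(\rho)$ by (5.7). Since $x^+=0$, equation (5.1) gives $x^Ty^+=(1+s)h$. By (5.3), for a fixed constant $C_1$,

$$x^Te_y=sh+x_{\mathcal D}^Ty_{\mathcal D}+x_{\mathcal N}^T(y_{\mathcal N}-y^*_{\mathcal N})\ge h\,(t^+-C_1r).$$

Multiplying by $-\theta$ gives

$$-\theta x^Te_y\le-\big(t^++O(\rho)\big)(t^+-C_1r)=-(t^+)^2+O\big((r+\rho)(\varepsilon^++r)\big).$$

In view of (5.10), the hypotheses of Lemma 5.2(b) hold with $b=r$. □

The lemmas combine to give the convergence theorem. A subscript $k$ denotes the value at iteration $k$.

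**Theorem 5.1** *Let $z^*$ be a regular solution of (1.1), and let $R_0>0$. For every sufficiently small $\Delta>0$ there are $\epsilon,C>0$ with the following property. Apply SQP to (1.3), with any choice of $\Delta$-steps, from a point satisfying*

$$x,y\ge0,\qquad0\le\xi\le R_0,\qquad\|z-z^*\|+|t|+\|\lambda-\lambda^*\|\le\epsilon .$$

*Then:*

1. *Every QP is consistent and has a local minimizer of norm less than $\Delta$.*
2. *There is at most one index $k$ with $h_k>0=h_{k+1}$, and for it $E_{k+1}\le Cr_k$.*
3. *For every other index, $E_{k+1}\le Cr_kE_k$.*
4. *$E_k\to0$ Q-quadratically, and $(z^{(k)},t^{(k)})\to(z^*,0)$ Q-superlinearly.*

**Proof.** Take $R=2(R_0+\xi^*+1)$. Let $C\ge1$ bound the constants in Lemmas 5.3, 5.5 and 5.6, and put

$$\omega=\min\{\epsilon_\Delta,\ 1/(2C)\},\qquad\epsilon=\omega/(C^2R).$$

The starting point is admissible and has $E_0\le R$. Hence a first step exists, and $E_1\le CR\epsilon=\omega/C$.

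Any later iterate with $E_k\le\omega$ is admissible, and Lemma 5.1 applies to it. A step with $h_k>0=h_{k+1}$ multiplies $E_k$ by at most $C$, and by Lemma 5.3 there is at most one such step. Every other step satisfies $E_{k+1}\le Cr_kE_k\le\frac12E_k$. By induction, $E_k\le\omega$ for all $k\ge1$, and $E_k\to0$. The rates follow from part 3 and $r_k\le E_k$. □

## 6 Discussion of assumptions

### 6.1 The slow step can come at any iteration

Theorem 4.2 concerns the first step from a bad starting point. For (1.3), the slow step can also come arbitrarily late. Let $G(a)=-a-\log(1-a)$, for which Newton's minimization step is $a^+=a^2$. Consider

$$\text{minimize }G(a)+G(b)-xy\quad\text{subject to}\quad0\le x\perp y\ge0,$$

where $a=y-1+u$ and $b=4u$. The solution $(0,0,1)$ is regular, with $\xi^*=1$.

Let $t=0$, $\xi=1$ and $0<h<1$. By (5.2), $Q$ is, up to a constant, the quadratic model of $G(a)+G(b)$ plus

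$$\tfrac12(1-h)s^2-(1+s)\ell .$$

Suppose that the Newton step in $(a,b)$ has $0<y^+<y$. Then the unique minimizer with $|s|<1$ takes that step, with $s=\ell=0$. It gives $x^+=x(y-y^+)/y$ and $t^+=0$, and (5.7) gives $\xi^+=1$.

Fix $K\ge1$. Start with a small $a_0>0$, with $x_0=a_0$ and $b_0=8^{2^{-K}}a_0$. Along the Newton sequence, $b_k/a_k\in[1,3]$ for $k<K$, while $b_K/a_K=8$. Since $y=1+a-b/4$, we have $0<y_k-y_{k+1}\le a_k$ for $k<K$. Thus SQP follows this sequence, and $0<x_k\le a_k$ for $k\le K$.

At iteration $K$ we have $y_K=1-a_K$ and $r_K\le\sqrt6\,a_K$. The constraint $\ell\le0$ forces $y^+\le(1+t^+)y_K$. Consequently

$$r_{K+1}\ge|y^+-1|+|t^+|\ge a_K\ge r_K/\sqrt6 .$$

### 6.2 Formulations outside Definition 4.1

The proofs of Section 4 remain valid if the gradients are only locally Lipschitz, and $\tau$ is only continuous with $\tau(b\mathbf 1,0)-\tau(0,0)=o(\sqrt b)$. The lifting $x=\min\{0,v\}^2$, $y=\max\{0,v\}^2$ used in [5] has $\tau(b,0)=-\sqrt b$, so it lies just outside their scope. The nondifferentiable functions of [9] are not covered either.

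Independence of the problem data is also part of the definition. For instance, one may add $\pi x^Ty$ to the objective and impose $(x^Ty)^2\le0$ with the bounds. This preserves stationarity at $z^*$ only if $\pi\ge\xi^*$, so no fixed $\pi\ge0$ satisfies [F3].

### 6.3 Bi-active pairs with two zero multipliers

Assumption [A3] is what makes exact complementarity persist in Lemma 5.3. If both multipliers of a bi-active pair vanish, a step from the corner may make both variables positive, and our argument no longer bounds the number of slow steps. Theorem 5.1 does not cover this case. The method of [10] does, using subproblems with complementarity constraints.

## 7 Conclusions and future work

Among smooth formulations that retain the bounds, exactly one auxiliary variable is needed to make the QPs consistent near every regular solution. The formulation (1.3) achieves this, and it gives ordinary SQP quadratic convergence from all nearby primal-dual points that satisfy the bounds. The only step that may be slow is the one that first attains complementarity. Theorem 4.2 shows that no smooth formulation is free of slow steps.

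The convergence results are local, assume exact arithmetic and exact Hessians, and have not been tested numerically. It remains open whether some smooth formulation gives superlinear convergence when both multipliers of a bi-active pair vanish. The interaction of (1.3) with filter and line search methods also remains to be studied.
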